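\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{{\rm HS}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\proof}{\noindent{\bf Proof:\ }}
\newcommand{\remark}{\medskip\noindent{\bf Remark:\ }}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}
\begin{document}

\begin{center}
{\large\bf A \v{S}id\'ak inequality for the $M$ largest of many Gaussian
variables of comparable variance: true in the bulk, false at the edge}
\\[1.5em]
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}
This note concerns a question raised by Mallat and Zeitouni \cite{MZ}. They
conjectured that the Karhunen--Lo\`eve basis is the best one for reconstructing
an $N$-dimensional Gaussian vector from its $M$ largest coefficients, and proved
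this for $M=1$. Their proof would work for every $M$ if, for given variances,
independent components maximized the expected energy of the $M$ largest ones. An
example of van Handel shows that this can fail, and \cite{MZ} leaves open whether
the inequality survives for a useful subset of the bases.

We show that it survives under a condition on the variances alone. For equal
variances it holds for {\it every} correlation matrix, provided that $M$ and $N-M$
are at least $N^{1-c}$, where $c>0$ is a small universal constant. In the other
direction, it fails for equal variances whenever $1\le N-M\le 7$ and $N$ is large.
The conjecture of \cite{MZ} in its full generality is not settled here.

\section{The inequality}
Let $\bX=(X_1,\ldots,X_N)$ be a centered Gaussian vector with variances
$\eta_i>0$ and a possibly singular correlation matrix $R$. Let $\tilde\bX$ have
independent centered Gaussian components with the same variances. For $1\le M<N$,
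let $\phi_M({\bf x})$ be the sum of the $M$ largest of the numbers $x_i^2$. The
inequality in question is
\begin{equation}\label{sidak}
D:=E\phi_M(\tilde\bX)-E\phi_M(\bX)\ge 0\,.
\end{equation}
For $M=1$ it follows from \v{S}id\'ak's inequality \cite{Si}. Define $t_0>0$ by
$\sum_iP(X_i^2>t_0)=M$, and put
$$\eps=\min_i\,\min\{P(X_i^2>t_0),\,P(X_i^2\le t_0)\}\,,\qquad
\Delta=\sum_{i\ne j}R_{ij}^2\,.$$
Note that $\eps\le1/2$, and that $t_0$ and $\eps$ do not depend on $R$.

\begin{theorem}\label{main}
There is a universal constant $C$ such that, if $N\ge\eps^{-C}$, then for every
correlation matrix $R$,
$$D\ge\eps^{C}\,t_0\,\frac{\Delta}{N}\,.$$
If in addition $R\succeq I/2$ or $\Delta\ge N$, then also
$D\le\eps^{-C}t_0\Delta/N$.
\end{theorem}

Thus (\ref{sidak}) holds when $N\ge\eps^{-C}$, with equality only for independent
components. For equal variances $\eps=\min(M,N-M)/N$, and the hypothesis reads
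$\min(M,N-M)\ge N^{1-1/C}$. It also holds for large $N$ if the ratios
$\eta_i/\eta_j$ are bounded and $M/N$ stays away from $0$ and $1$. For fixed $\eps$
the order $\Delta/N$ is sharp at every value of $\Delta$, since the upper bound
applies to all $R$ with a constant nonnegative off-diagonal entry.

In the setting of \cite{MZ}, $\bX=T\bY$ where $T$ is orthogonal and $\bY$ has
independent components, and the Schur convexity argument there gives
$E\phi_M(\tilde\bX)\le E\phi_M(\bY)$. Hence, whatever the spectrum, a basis whose
variances satisfy $N\ge\eps^{-C}$ has a mean square error exceeding that of the
Karhunen--Lo\`eve basis by at least $\eps^Ct_0\Delta/N$.

High dimension and equal variances are not enough by themselves.

\begin{theorem}\label{edge}
For $1\le m\le7$ and all large $N$, there is a centered Gaussian vector with unit
variances for which (\ref{sidak}) fails at $M=N-m$.
\end{theorem}

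Theorem \ref{main} holds because $D$ behaves like the excess variance of the number
of components above $t_0$, divided by $N$. When $\Delta$ is of order $1$, this is
an effect of order $1/N$ in a difference of two terms of order $N$, and $R$ may
still be singular. Most of the work goes into such cases.

\section{Conventions and tools}
By scaling, take $t_0=1$. The letter $K$ denotes quantities $\eps^{-C'}$ with $C'$
universal, and may change from line to line. The constant $C$ is chosen last, so
that $N$ exceeds any prescribed power of each $K$. The definition of $\eps$ gives
$(2\log(1/\eps))^{-1}\le\eta_i\le\eps^{-2}$. Therefore, on $[1/2,3/2]$, the density
of $X_i^2$ lies in $[1/K,K]$ and its derivative is bounded by $K$. Put
$$S_t=\#\{i:X_i^2>t\},\qquad n(t)=ES_t,\qquad \kappa=-n'(1)\in[N/K,KN]\,,$$
$$\Gamma=\sum_{i\ne j}\Cov\big({\bf 1}_{X_i^2>1},{\bf 1}_{X_j^2>1}\big)\,.$$
We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and
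$\|\cdot\|_{\HS}$, $\|\cdot\|_{\tr}$ for the Hilbert--Schmidt and trace norms.

Let $\xi,\xi'$ be jointly Gaussian and standard, with correlation $\rho$.
Expansion in Hermite polynomials gives Gebelein's inequality
\begin{equation}\label{geb}
|\Cov(f(\xi),g(\xi'))|\le|\rho|\,\|f(\xi)\|_2\|g(\xi')\|_2\,,
\end{equation}
with $\rho^2$ in place of $|\rho|$ if $f$ is even. Also, for $a,b>0$,
$$\frac{d}{d\rho}\Cov({\bf 1}_{|\xi|>a},{\bf 1}_{|\xi'|>b})=
\frac{2}{\pi\sqrt{1-\rho^2}}\,e^{-\frac{a^2+b^2}{2(1-\rho^2)}}
\sinh\frac{\rho ab}{1-\rho^2}\,.$$
This has the sign of $\rho$. For $a=\eta_i^{-1/2}$, $b=\eta_j^{-1/2}$ and
$|\rho|\le1/2$, its modulus is at least $|\rho|/K$. Hence
\begin{equation}\label{gam}
\Delta/K\le\Gamma\le\Delta\,.
\end{equation}

Next, let $y$ be a centered Gaussian vector whose correlation matrix has operator
norm at most $\lambda$. By a theorem of Chen, Dafnis and Paouris \cite{CDP},
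$E\prod_ih_i(y_i)\le\prod_i(Eh_i(y_i)^\lambda)^{1/\lambda}$ for all measurable
$h_i\ge0$. Suppose that $0\le f_i\le1$ and $\sum_iEf_i(y_i)\le\mu$. Taking
$h_i=e^{s(f_i-Ef_i)/\lambda}$ with $s=\pm z/(2\mu)$, we obtain
\begin{equation}\label{cher}
P\Big(\Big|\sum_i\big(f_i(y_i)-Ef_i(y_i)\big)\Big|\ge z\Big)
\le2e^{-z^2/(4\lambda\mu)},\qquad 0\le z\le\mu\,.
\end{equation}

\section{The case of $\Delta\ge N^{39/40}$}
Here a quadratic expansion suffices. Since
$\phi_M({\bf x})=\min_{t\ge0}\{Mt+\sum_i(x_i^2-t)_+\}$, we have
$$g(\bX):=M+\sum_i(X_i^2-1)_+-\phi_M(\bX)=\max_{h\ge-1}f(h),\qquad
f(h):=\int_0^h(S_{1+u}-M)\,du\,.$$
The marginals of $\bX$ and $\tilde\bX$ agree, so $D=Eg(\bX)-Eg(\tilde\bX)$. Put
$U_t=S_t-n(t)$ and $q=(N+\Delta)/N^2\le1$.

\begin{lemma}\label{bah}
For every $R$, $\ |Eg(\bX)-EU_1^2/(2\kappa)|\le KNq^{21/20}$.
\end{lemma}

\proof
By the even case of (\ref{geb}), $\|U_1\|_2\le N\sqrt q$, and
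$\|U_{1+u}-U_1\|_2\le KN\sqrt{q|u|}$ for $|u|\le1/2$. Thus the variables
$$Z=\int_{-1/2}^{1/2}|U_{1+u}-U_1|\,|u|^{-5/4}du\,,\qquad W=(|U_1|+Z)/N$$
satisfy $EW^2\le Kq$. Moreover,
\begin{equation}\label{quad}
|f(h)-U_1h+\kappa h^2/2|\le KN|h|^3+Z|h|^{5/4},\qquad |h|\le1/2\,.
\end{equation}
Both $g(\bX)$ and $U_1^2/\kappa$ have $L^2$ norm at most $KN$, so we may assume that
$h_0:=q^{1/5}\le1/2$. Let $N/K_1$ be a lower bound for $-n'$ on $[1/2,3/2]$, and
let $\cal A$ be the event that $|U_t|<Nh_0/K_1$ for $t=1$ and $t=1\pm h_0$. We have
$\|R\|\le1+\sqrt\Delta\le2N\sqrt q$, so (\ref{cher}) gives
$P({\cal A}^c)\le6\exp(-q^{-1/10}/K)\le Kq^4$. Hence ${\cal A}^c$ contributes at
most $KNq^2$.

On $\cal A$, the concave function $f$ attains its maximum at some $h^*$ with
$|h^*|\le h_0$. From
$$0\le f(h^*)\le NW|h^*|-N|h^*|^2/(2K_1)$$
we also get $|h^*|\le KW$. The maximizer $U_1/\kappa$ of $U_1h-\kappa h^2/2$ obeys
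the same two bounds. Applying (\ref{quad}) at both points gives
$|g(\bX)-U_1^2/(2\kappa)|\le KNW^2h_0^{1/4}$ on $\cal A$. Now take expectations.
\qed

Apply Lemma \ref{bah} to $R$ and to $I$, and subtract. If $\Delta\ge N^{39/40}$,
then $1+N/\Delta\le3q^{-1/40}$, and we find
$$\Big|D-\frac{\Gamma}{2\kappa}\Big|\le Kq^{1/40}\,\frac\Delta N\,.$$
By (\ref{gam}), this proves the upper bound of Theorem \ref{main} in the present
case. It also proves the lower bound if $q\le1/K_2$, for a suitable $K_2$.

If $q>1/K_2$, then $E|U_1|\ge EU_1^2/N\ge\Gamma/N\ge N/K$. Using (\ref{quad}) at
$h\,{\rm sign}(U_1)$, with $0<h\le1/2$, we get
$Eg(\bX)\ge Nh/K-KNh^{5/4}$. A suitable choice of $h$ gives $Eg(\bX)\ge N/K$.
Since $Eg(\tilde\bX)\le K$ by Lemma \ref{bah}, it follows that
$D\ge N/K\ge\Delta/(KN)$.

\section{The case of $\Delta<N^{39/40}$}
In this section $K$ may also contain a fixed power of $\log N$, except in
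(\ref{gam}) and in the bounds on $\kappa$. Keep the variances fixed, regard
$F=E\phi_M(\bX)$ and $\Gamma$ as functions of the correlation matrix, and set
$$\Psi=F+\frac{\Gamma}{2\kappa}\,.$$
We show that $\Psi$ is almost constant along a path from $I$ to a matrix very close
to $R$. Write $\Psi'(\bar R)B$ for its derivative at $\bar R$ in the direction $B$.

\begin{lemma}\label{der}
Let $N^{-81/160}\le\sigma\le1/2$, and let $\bar R$ be a correlation matrix with
$\bar R\succ\sigma^2I$ and $\|\bar R-I\|_{\HS}\le2\sqrt\Delta$. For every real
symmetric $B$ with zero diagonal,
\begin{align}
|\Psi'(\bar R)B|&\le K\sigma^{-6}N^{-1-1/400}\,(1+\sqrt\Delta)\,\|B\|_{\HS}\,,
\label{dA}\\
|\Psi'(\bar R)B|&\le KN^{-1}\big(\sigma^{-1}+N^{-1/5}\sigma^{-2}\big)
\big(\|B\|_{\tr}+\sqrt\Delta\,\|B\|_{\HS}\big)\,.\label{dB}
\end{align}
If $\Delta\le1/100$, then also
\begin{equation}\label{dC}
|\Psi'(\bar R)B|\le KN^{-1-1/400}\sqrt\Delta\,\|B\|_{\HS}\,.
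\end{equation}
\end{lemma}

\proof
{\it Step 1: the derivative.} Realize the vector with correlation $\bar R$ as
$X_i=\sqrt{\eta_i}\,(y_i+\sigma\zeta_i)$, where $y$ has covariance
$\bar R-\sigma^2I$ and $\zeta$ is an independent standard Gaussian vector. The
$y_i$ have variance at least $3/4$, and their correlation matrix is within
$3\sqrt\Delta$ of $I$ in Hilbert--Schmidt norm. Its operator norm is therefore at
most $\lambda:=1+3\sqrt\Delta\le4N^{39/80}$, and
\begin{equation}\label{room}
N\sigma/\lambda\ge N^{1/160}/4\,.
\end{equation}
Given $y$, the events $\{X_i^2>t\}$ are independent, with probabilities
$$p_i(t)=\Phi\Big(\frac{y_i-x_i}{\sigma}\Big)+
\Phi\Big(\frac{-y_i-x_i}{\sigma}\Big),\qquad x_i=\sqrt{t/\eta_i}\,,$$
where $\Phi$ is the standard normal distribution function. Let
$a_i(t)=\partial p_i(t)/\partial y_i$, an odd function of $y_i$. Let $P_{ij}(t)$ be
the conditional probability that exactly $M-1$ of the events with index other than
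$i,j$ occur.

We have $\phi_M(\bX)=\int_0^\infty\min(S_t,M)\,dt$, and the second difference of
$\min(\cdot,M)$ on $\{k,k+1,k+2\}$ is $-{\bf 1}_{k=M-1}$. The Gaussian
interpolation formula $dEu(y)=\frac12\sum B_{ij}E\,\partial_i\partial_ju(y)$
therefore gives
\begin{equation}\label{xi}
\Psi'(\bar R)B=-\frac12E\sum_{i\ne j}B_{ij}\Xi_{ij}\,,\qquad
\Xi_{ij}=\int_0^\infty a_ia_jP_{ij}\,dt-\frac{a_i(1)a_j(1)}{\kappa}\,.
\end{equation}
The integrals converge, since
\begin{equation}\label{crude}
\int_0^\infty|a_ia_j|\,dt\le K\sigma^{-1}(1+|y_i|)\,.
\end{equation}

{\it Step 2: a good event.} Let $J=[1-N^{-1/5},1+N^{-1/5}]$, and put
$\nu(t)=\sum p_i(t)$ and $V(t)=\sum p_i(t)(1-p_i(t))$. For $t\in J$,
$$0\le-p_i'(t)\le K/\sigma,\qquad E\nu'(t)=n'(t),\qquad
\sigma/K\le E\,p_i(1-p_i)\le K\sigma\,.$$
For the last lower bound, restrict to $y_i\in[x_i,x_i+\sigma]$, where
$p_i\ge1/2$ and $1-p_i\ge1/K$. For the upper bound, use
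$p_i(1-p_i)\le2\Phi(-||y_i|-x_i|/\sigma)$. Let $\cal G$ be the event that
$|\nu(1)-M|\le N^{3/4}$ and that, for all $t\in J$,
\begin{equation}\label{good}
|\nu'(t)+\kappa|\le KN^{1-1/400},\qquad N\sigma/K\le V(t)\le KN\sigma\,.
\end{equation}
Apply (\ref{cher}) to $p_i(1)$, to $-\sigma p_i'(t)/K$ and to $p_i(1-p_i)$. By
(\ref{room}), each condition fails at a given $t$ with probability at most
$2\exp(-N^{1/800}/K)$. The functions $\nu'$ and $V$ are $N^3$-Lipschitz on $J$, so a
union bound over a grid of $N^4$ points gives $P({\cal G}^c)\le N^{-100}$.

{\it Step 3: separating $i$ from $j$.} Work on $\cal G$. Put $L=K\log N$, with $K$
large compared with the constants in (\ref{good}), and define
$$[t_-,t_+]=\{t:|\nu(t)-M|\le L\sqrt{N\sigma}\},\qquad
\omega_0=\frac{L}{\sqrt{N\sigma}}\le N^{-1/5}.$$
Then $[t_-,t_+]\subset J$, and the rectangle
$\Omega=[t_-,t_+]\times[-\omega_0,\omega_0]$ has area at most $K/N$. By Bernstein's
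inequality, both $P(S_{t_+}\ge M-1\,|\,y)$ and $P(S_{t_-}\le M+1\,|\,y)$ are at most
$N^{-100}$. Since $S_t$ is monotone, $P_{ij}(t)\le N^{-100}$ outside $[t_-,t_+]$.

Inside this interval we use Fourier inversion. Put
$$z_k=1+p_k(t)(e^{{\rm i}\omega}-1),\qquad
\chi=\frac{e^{-{\rm i}\omega(M-1)}}{2\pi}\prod_{k=1}^Nz_k\,.$$
Since $|z_k|^2=1-4p_k(1-p_k)\sin^2(\omega/2)$, a product of all but at most two of
the $z_k$ has modulus at most $\exp(-2(V-1)\sin^2(\omega/2))$. This is at most
$N^{-100}$ for $\omega_0\le|\omega|\le\pi$. Hence
$$P_{ij}(t)=\int_{-\omega_0}^{\omega_0}\frac{\chi}{z_iz_j}\,d\omega+O(N^{-100})\,.$$
Likewise, $\frac{d}{dt}P(S_t\ge M\,|\,y)$ is the sum over $k$ of $p_k'$ times the
probability that exactly $M-1$ of the other events occur. Integrating over
$[t_-,t_+]$, we get
$$\iint_\Omega\chi\sum_k\frac{-p_k'}{z_k}\,dt\,d\omega=1+O(N^{-50})\,.$$
On $\Omega$ we have $|\chi|\le1$ and $|z_k-1|\le\omega_0$, and by (\ref{good}) the
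sum equals $\kappa+O(KN^{1-1/400})$. So $\delta:=\iint_\Omega\chi-1/\kappa$
satisfies $|\delta|\le KN^{-1-1/400}$. With $b_i(t,\omega)=a_i(t)/z_i$, we conclude
that
\begin{equation}\label{rep}
\Xi_{ij}=\iint_\Omega\chi\,\big(b_ib_j-a_i(1)a_j(1)\big)\,dt\,d\omega
+\delta\,a_i(1)a_j(1)+r_{ij}\,,\qquad \|r_{ij}\|_2\le N^{-20}.
\end{equation}
Here we take $\Omega=\emptyset$ and $\delta=0$ off $\cal G$, and use (\ref{crude})
to bound $r_{ij}$.

{\it Step 4: quadratic forms.} Let $Q(t,\omega)=\sum B_{ij}b_ib_j$. Since
$\omega_0$ is not random, (\ref{xi}) and (\ref{rep}) give
\begin{multline}\label{form}
|\Psi'(\bar R)B|\le\frac KN\sup_{|\omega|\le\omega_0}E\sup_{t\in J}
|Q(t,\omega)-Q(1,0)|\\
+KN^{-1-1/400}E|Q(1,0)|+N^{-19}\|B\|_{\HS}\,.
\end{multline}
Consider vectors $f=(f_i(y_i))$ and $g=(g_i(y_i))$, where the $f_i,g_i$ are odd
complex functions, bounded by $1$ together with their derivatives. By (\ref{geb}),
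$|Ef^TBg|\le3\sqrt\Delta\|B\|_{\HS}$. Apply the Gaussian Poincar\'e inequality
${\rm Var}\,u(y)\le\lambda E|\nabla u(y)|^2$, first to $f^TBg$ and then to the
components of $Bf$ and $Bg$, which are centered. This gives
$${\rm Var}(f^TBg)\le2\lambda E(|Bf|^2+|Bg|^2)\le4\lambda^2\|B\|_{\HS}^2\,,$$
and so $E|f^TBg|\le9(1+\sqrt\Delta)\|B\|_{\HS}$. For $t\in J$ and
$|\omega|\le\omega_0$, the functions $b_i$, $\partial_tb_i$, $\partial_\omega b_i$
are odd in $y_i$, and they and their $y_i$-derivatives are bounded by
$K\sigma^{-3}$. Hence $E|Q|$, $E|\partial_tQ|$ and $E|\partial_\omega Q|$ are at
most $K\sigma^{-6}(1+\sqrt\Delta)\|B\|_{\HS}$. Integrating the derivatives over
intervals of length at most $2N^{-1/5}$, we obtain (\ref{dA}) from (\ref{form}).

For (\ref{dB}), let $|B|=(B^2)^{1/2}$ and $|f|_B^2=\bar f^{\,T}|B|f$, so that
$|Q|\le|b|_B^2$. For odd square integrable $f_i$, (\ref{geb}) gives
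$$E|f|_B^2\le\big(\|B\|_{\tr}+3\sqrt\Delta\,\|B\|_{\HS}\big)
\max_i\|f_i(y_i)\|_2^2\,.$$
The $y_i$ have bounded densities, so $\|b_i\|_2^2\le K/\sigma$ and
$\|\partial_tb_i\|_2^2\le K/\sigma^3$. Now (\ref{dB}) follows from (\ref{form}), the
Cauchy--Schwarz inequality, and
$$\sup_{t\in J}|b(t,\omega)|_B^2\le|b(1,\omega)|_B^2
+2\int_J|b|_B\,|\partial_tb|_B\,dt\,.$$

{\it Step 5: very small $\Delta$.} If $\Delta\le1/100$, we may take $\sigma=1/2$.
The function $\Xi_{ij}(y)$ does not depend on $\bar R$. It is odd in $y_i$ and in
$y_j$, and even in the other variables. Let $E_0$ denote expectation when
$\bar R=I$. Under $E_0$ the $\Xi_{ij}$, $i<j$, are centered and orthogonal, and by
(\ref{rep}) each has $L^2$ norm at most $KN^{-1-1/400}$. The density $\cal L$ of the
law of $y$ with respect to its law under $E_0$ satisfies
$$E_0({\cal L}-1)^2=\det\Big(I-\tfrac{16}{9}(\bar R-I)^2\Big)^{-1/2}-1
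\le8\Delta\,.$$
Since $E\sum B_{ij}\Xi_{ij}=E_0\big[({\cal L}-1)\sum B_{ij}\Xi_{ij}\big]$, the
Cauchy--Schwarz inequality gives (\ref{dC}).
\qed

\noindent{\bf End of the proof of Theorem \ref{main}:\ }
If $\Delta\le1/100$, integrate (\ref{dC}) along the segment from $I$ to $R$. This
gives $|D-\Gamma/(2\kappa)|\le KN^{-1/400}\Delta/N$, and both bounds follow from
(\ref{gam}).

Suppose that $\Delta>1/100$. The straight segment is now of no use near a singular
$R$, because the trace norm of $R-I$ can be much larger than $\Delta$. We approach
$R$ from a direction of small trace norm instead. Let $\Pi$ be the spectral
projection of $R$ onto the eigenvalues below $1/2$. Each of them contributes at
least $1/4$ to $\Delta$, so $\tr\,\Pi\le4\Delta$. For $0\le u\le1/2$, define the
correlation matrices
$$R_u=G_u(R+u\Pi)G_u\,,\qquad G_u={\rm diag}\big((1+u\Pi_{ii})^{-1/2}\big)\,.$$
Then $R_u\succeq\frac{u}{1+u}I$ and $\|R_u-I\|_{\HS}\le2\sqrt\Delta$. With
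$\Lambda={\rm diag}(\Pi_{ii}/(1+u\Pi_{ii}))$,
$$\dot R_u=G_u\Pi G_u-\Lambda-\tfrac12\big(\Lambda(R_u-I)+(R_u-I)\Lambda\big)\,,$$
so that $\|\dot R_u\|_{\tr}\le12\Delta$ and $\|\dot R_u\|_{\HS}\le6\sqrt\Delta$.

Put $u_0=N^{-1/2400}$ and $u_1=2N^{-81/80}$. Use (\ref{dA}) with $\sigma^2=u_0/2$ on
the segment from $I$ to $R_{u_0}$, and (\ref{dB}) with $\sigma^2=u/2$ along $R_u$
for $u_1\le u\le u_0$. This yields
\begin{equation}\label{path}
\Big|F(I)-F(R_{u_1})-\frac{\Gamma(R_{u_1})}{2\kappa}\Big|
\le K\big(N^{-1/800}+\sqrt{u_0}+N^{-1/5}\big)\frac\Delta N\,.
\end{equation}
If $R\succeq I/2$, then $R_{u_1}=R$, and both bounds follow from (\ref{gam}).

In general, convexity takes care of the rest of the path. Add to $\bX$ an
independent centered Gaussian vector with covariance
$(u_1\sqrt{\eta_i\eta_j}\,\Pi_{ij})$, and call the sum $\bX'$. Then $G_{u_1}\bX'$ has
variances $\eta_i$ and correlation $R_{u_1}$. By Jensen's inequality,
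$$F(R)\le E\phi_M(\bX')\le F(R_{u_1})+E\big(|\bX'|^2-|G_{u_1}\bX'|^2\big)
\le F(R_{u_1})+KN^{-1/80}\frac\Delta N\,.$$
Finally, $\|R_{u_1}-R\|_{\HS}\le6u_1\sqrt\Delta$, so (\ref{gam}) gives
$\Gamma(R_{u_1})\ge\Delta/K$, with no logarithm in $K$. Together with (\ref{path}),
this proves the lower bound.
\qed

\section{The case of $N-M\le7$}
Up to signs, van Handel's example consists of three equally spaced directions in the
plane. We use many such directions, but give them only a small fraction of the
components.

\medskip
\noindent{\bf Proof of Theorem \ref{edge}:\ }
Fix a small $\beta\in(0,1/2)$ and let $k=\lfloor\beta N\rfloor$. Put
$$X_j=Z_1\cos(\pi j/k)+Z_2\sin(\pi j/k),\qquad 1\le j\le k\,,$$
where $Z_1,Z_2,X_{k+1},\ldots,X_N$ are independent standard Gaussians. With
$H(x)=\#\{i:|X_i|\le x\}$,
$$N-E\phi_{N-m}(\bX)=\int_0^\infty2x\,E(m-H(x))_+\,dx\,.$$
Substitute $x=u\sqrt{\pi/2}/N$ and let $N\to\infty$. The contribution of the last
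$N-k$ components to $H(x)$ converges in law to a Poisson variable
$\Poi((1-\beta)u)$. Given $\varrho=(Z_1^2+Z_2^2)^{1/2}>x$, the contribution of the
first $k$ is the number of points of a uniformly shifted grid of mesh $\pi/k$ in an
interval of length $2\arcsin(x/\varrho)$. It takes at most two consecutive integer
values, and its conditional mean tends to
$$\ell=\sqrt{2/\pi}\;\beta u/\varrho\,,\qquad E\ell=\beta u\,.$$
For integer $j$ the function $(j-\cdot)_+$ is affine between integers, so only this
mean matters. Since $P(|Z_1|\le x)\le u/N$ and $P(|Z_1|>x)\le e^{-u/N}$, we have
$E(m-H(x))_+\le m^2(1+u)^me^{-u/4}$ for $N\ge4m$, and likewise for $\tilde\bX$.
Dominated convergence and the equality $E\ell=E\,\Poi(\beta u)$ now give
\begin{multline*}
\lim_{N\to\infty}(-N^2D)=\pi\sum_{j=1}^m\int_0^\infty
u\,P\big(\Poi((1-\beta)u)=m-j\big)\\
\times\big[E(\Poi(\beta u)-j)_+-E(\ell-j)_+\big]\,du\,.
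\end{multline*}
The density of $\varrho$ at $r$ is at most $r$, so
$E(\ell-j)_+\le(\beta u)^2/(\pi j)$. On the other hand,
$E(\Poi(\beta u)-1)_+\ge(\beta u)^2/2-(\beta u)^3/6$. Also
$$\int_0^\infty u^3P(\Poi(u)=i-1)\,du=w_i:=i(i+1)(i+2)\,.$$
Hence the limit is at least
$$\beta^2w_m\Big(\frac\pi2-s_m\Big)-O(\beta^3),\qquad
s_m=\sum_{j=1}^m\frac{w_{m-j+1}}{j\,w_m}\,.$$
The sequence $s_m$ increases with $m$, and
$$s_7=\frac{504+168+70+30+12+4+6/7}{504}<1.566<\frac\pi2\,.$$
So $D<0$ for $m\le7$, once $\beta$ is small and $N$ is large.
\qed

\remark
Since $s_8>1.63$, this argument stops at $m=7$. We do not know whether, for equal
variances, (\ref{sidak}) holds as soon as $N-M$ exceeds a universal constant.
Theorem \ref{main} covers neither $2\le M<N^{1-c}$ nor $8\le N-M<N^{1-c}$, and we
have not tried to optimize $c$. Some condition on the variances is needed for every
$2\le M<N$. Indeed, append to van Handel's three variables $M-2$ independent
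components with variances tending to infinity, and $N-M-1$ with variances tending to
zero. The discarded energy then tends to that of his example.

\remark
Earlier results give (\ref{sidak}) up to a factor, for all $M$ and all variances.
Gordon, Litvak, Sch\"utt and Werner \cite{GLSW} obtain a universal factor for the
retained energy, and Litvak and Tikhomirov \cite{LT} one for the discarded energy.
The argument of Gao, Ji and Liu \cite{GJL}, based on the threshold formula that
opens Section 4, gives the factor $1+O(M^{-1/2})$ for the retained energy. These
arguments use only the marginals of $\bX$, and so cannot determine the sign of $D$.
Equally spaced planar directions were studied by Kunisky \cite{Ku}, whose formula for
the law of $\min_i|X_i|$ already yields the case $m=1$ of Theorem \ref{edge}. Lemma
\ref{bah} is a form of Bahadur's expansion of sample quantiles \cite{Ba}. Covariance
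interpolation goes back to Plackett and Slepian, and Zhang \cite{Zh} uses it for the
two-sided Simes inequality, also measuring all errors against a sum of pair effects.

\begin{thebibliography}{99}
\bibitem{Ba} R. R. Bahadur, A note on quantiles in large samples,
{\it Ann. Math. Statist.} {\bf 37} (1966), 577--580.
\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, Improved H\"older and reverse
H\"older inequalities for Gaussian random vectors, {\it Adv. Math.} {\bf 280}
(2015), 643--689.
\bibitem{GJL} M. Gao, Z. Ji and C. Liu, A correlation-gap bound for nonlinear
Gaussian PCA, arXiv:2607.15035 (2026).
\bibitem{GLSW} Y. Gordon, A. Litvak, C. Sch\"utt and E. Werner, Orlicz norms of
sequences of random variables, {\it Ann. Probab.} {\bf 30} (2002), 1833--1853.
\bibitem{Ku} D. Kunisky, A revision of Litvak's conjecture on Gaussian minima and a
volumetric zone conjecture, arXiv:2605.02023 (2026).
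\bibitem{LT} A. E. Litvak and K. Tikhomirov, Order statistics of vectors with
dependent coordinates, and the Karhunen--Lo\`eve basis, {\it Ann. Appl. Probab.}
{\bf 28} (2018), 2083--2104.
\bibitem{MZ} S. Mallat and O. Zeitouni, A conjecture concerning optimality of the
Karhunen--Loeve basis in nonlinear reconstruction, arXiv:1109.0489 (2011).
\bibitem{Si} Z. \v{S}id\'ak, Rectangular confidence regions for the means of
multivariate normal distributions, {\it J. Amer. Statist. Assoc.} {\bf 62} (1967),
626--633.
\bibitem{Zh} X. Zhang, Exact Simes inequalities for two-sided Gaussian tests,
arXiv:2611.02513 (2026).
\end{thebibliography}

\end{document}
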